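# On the State Weights of Regularized Softmax Gradient Play in Markov Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax gradient play has polynomial convergence guarantees in Markov potential games when each agent adds a log barrier with equal weight at every state. An agent that evaluates its regularizer along trajectories instead weights each state by how often it is visited. We ask whether this matters. Among smooth weights that depend on the visitation probability, we show that only constant weights are tractable, unless PPAD problems can be solved in polynomial time. For every other weight and every positive discount factor, and for both the log barrier and the entropy, finding an approximate stationary policy is PPAD-hard. This holds for two agents with identical rewards and three actions each. In such games, gradient play and natural gradient play can also follow an arbitrary vector field. Finally, for the usual on-policy reward bonus, we give three-state games in which an arbitrarily weak regularizer makes every stationary policy lose almost all of the return.

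## 1 Introduction

Markov potential games (MPGs) include games in which all agents share one reward. They are a standard setting in which independent learners provably find a Nash equilibrium (NE) [2, 3]. Under the softmax parameterization, polynomial guarantees rely on regularization. Without it, policy gradient can need exponential time with one agent [5], and multiplicative weights can need exponential time with two [6]. Zhang, Mei, Dai, Schuurmans and Li [1] obtain polynomial bounds by giving each agent the log barrier of [4].

Their barrier has the same weight at every state. They also consider weighting the sum of *all* agents' barriers by the state visitation distribution, and set this aside because each agent would need the others' policies. A third option is for each agent to weight only *its own* regularizer by visitation. This is decentralized. It is also what an independent learner does when it adds the regularizer to its reward [7], or averages it over sampled states in its loss [8]. The change looks harmless, since it concerns a term that vanishes with the regularization strength. We ask:

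> *Which state weights preserve the good behavior of regularized gradient play in an MPG?*

For one agent, a reward bonus gives a regularized Markov decision process whose unique solution is found by value iteration [9]. The loss version is less well behaved [10], and the related Boltzmann operator can have several fixed points [11]. For static potential games, Cen, Chen and Chi [12] prove polynomial convergence to an entropy-regularized equilibrium and ask for an extension to MPGs. Sun et al. [13] treat general static games under sufficiently strong regularization. Stationary equilibria are PPAD-hard in *general-sum* stochastic games [14, 15], even with a single controller [16], and learning dynamics in general-sum matrix games can be arbitrarily complex [17]. These constructions use conflicting rewards. To our knowledge, no such result is known for agents that share their reward and differ only in their regularizers.

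| | Constant weight, $n$ agents | On-policy bonus, one agent | Nonconstant weight, two agents |
|---|---|---|---|
| Best stationary return under weak regularization | near-optimal | near-optimal [9] | **can be almost zero**\* |
| Finding an approximate stationary policy | polynomial time | polynomial time [9] | **PPAD-hard** |
| Update direction | gradient of a potential [1] | gradient of a potential | **can emulate any vector field** |

*Table 1: Regularized gradient play with a common reward. New results are in bold. The entry marked \* is proved for the on-policy reward bonus.*

**Our contribution:** We prove the three bold entries of Table 1 (Theorems 3, 4 and 5). With the baseline in Proposition 2, Theorem 4 gives a dichotomy over all smooth weights, in which the choice made in [1] is the only tractable one. It also rules out, under the same complexity assumption, a polynomial extension of the regularized-gap bound of [12] to MPGs in which each agent receives its own entropy bonus. Section 6 gives a two-state game in which neither algorithm converges from the uniform policy.

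## 2 Problem settings

A stochastic game has $n$ agents, a finite state set $\mathcal S$, finite action sets $\mathcal A_i$, rewards $r_i(s,a)\in[0,1]$, transitions $P$, a discount $\gamma\in(0,1)$ and an initial distribution $\rho$ of full support. Agents act independently, with $\pi_i(a_i|s)\propto\exp\theta_{s,a_i}$. Let $J_i$ be agent $i$'s discounted return and $d$ the normalized discounted state visitation distribution. Put
$$m(s)=|\mathcal S|\,d(s),\qquad M=\sup_\pi\max_s 1/d(s).$$
In an MPG there is a function $\Phi$ that changes by the same amount as $J_i$ whenever agent $i$ alone changes its policy. In an identical-interest game all $J_i$ equal one function $J=\Phi$, whose maximum we denote by $J^*$.

The regularizer is the log barrier $R(p)=\sum_a\log p_a$ or the entropy $R(p)=-\sum_ap_a\log p_a$. A *weight* is a smooth function $w:(0,\infty)\to(0,\infty)$. Agent $i$'s objective is
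$$\widetilde J_i(\theta)=J_i(\theta)+\frac{\lambda}{(1-\gamma)|\mathcal S|}\sum_s w(m(s))\,R(\pi_i(\cdot|s)).\tag{1}$$
The barrier with $w\equiv1$ is the objective of [1], with $\lambda$ rescaled. On-policy regularization is $w(m)=m$. Mixing on-policy and uniformly sampled states gives an affine $w$.

An agent may differentiate (1) through $m$, as with a reward bonus ($\beta=1$), or hold $m$ fixed, as with a term in the loss ($\beta=0$). Define a temperature and a modified reward by
$$\tau(s)=\frac{\lambda w(m(s))}{m(s)},\qquad \tilde r_i(s,a)=r_i(s,a)+\beta\lambda w'(m(s))R(\pi_i(\cdot|s)).\tag{2}$$
Let $V_i$ be the value function of $\tilde r_i$, and $\overline Q_i(s,a_i)$ its $Q$-function averaged over the other agents' actions. Let $\widetilde A_i(s,\cdot)$ be the vector $\overline Q_i(s,\cdot)+\tau(s)\nabla R(\pi_i(\cdot|s))$ minus its mean under $\pi_i(\cdot|s)$. The update direction is then (see Appendix A)
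$$g_i(s,a_i)=\frac{1}{1-\gamma}d(s)\pi_i(a_i|s)\widetilde A_i(s,a_i).\tag{3}$$
The two algorithms are
$$\textit{Gradient play:}\quad\theta_i^{(t+1)}=\theta_i^{(t)}+\eta g_i^{(t)},\tag{4}$$
$$\textit{Natural gradient play:}\quad\pi_i^{(t+1)}(a_i|s)\propto\pi_i^{(t)}(a_i|s)\exp\Big(\frac{\eta\widetilde A_i^{(t)}(s,a_i)}{1-\gamma}\Big).\tag{5}$$
A softmax policy is *stationary* if $g_i=0$ for all $i$. Unless stated otherwise, each result holds for both regularizers and both values of $\beta$.

## 3 Relationship between stationary policies and regularized equilibria

Let $\hat\pi_i(\cdot|s)$ maximize $\mathcal L_{i,s}(p)=\langle p,\overline Q_i(s,\cdot)\rangle/\tau(s)+R(p)$ over the simplex. We measure stationarity by
$$\mathrm{Gap}_{i,s}(\pi)=\mathcal L_{i,s}(\hat\pi_i(\cdot|s))-\mathcal L_{i,s}(\pi_i(\cdot|s)),\qquad \mathrm{Gap}(\pi)=\max_{i,s}\mathrm{Gap}_{i,s}(\pi).$$
The usual convergence criteria bound this quantity, so hardness for $\mathrm{Gap}$ transfers to them.

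**Lemma 1.** (Proof given in Appendix A.)

(a) *Stationary policies exist, and they are exactly the policies with $\mathrm{Gap}=0$.*

(b) *We have $\mathrm{Gap}_{i,s}\le\max_a\widetilde A_i(s,a)/\tau(s)$. For the barrier, if $e=\frac{(1-\gamma)|\mathcal S|}{\lambda w(m(s))}g_i(s,\cdot)$ satisfies $\|e\|_\infty\le\frac12$, then $\mathrm{Gap}_{i,s}\le\|e\|_2^2$.*

(c) *If $w(m)=m$ and $\beta=1$, then*
$$\lambda\min_s\rho(s)\,\mathrm{Gap}(\pi)\le\max_i\sup_{\pi_i'}\big[\widetilde J_i(\pi_i',\pi_{-i})-\widetilde J_i(\pi)\big]\le\frac{\lambda\,\mathrm{Gap}(\pi)}{1-\gamma}.$$

In case (c), stationary policies are the NEs of the regularized game. For the entropy these are its quantal response equilibria.

## 4 Gradient play with constant weights

For $w\equiv1$, the direction (3) is the gradient of
$$\widetilde\Phi=\Phi+\frac{\lambda}{(1-\gamma)|\mathcal S|}\sum_{i,s}R(\pi_i(\cdot|s)).$$
The following baseline is a routine consequence of this observation from [1].

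**Proposition 2.** (Proof given in Appendix A.) *Let $w\equiv1$, $\lambda\le1$ and $k=\max_i|\mathcal A_i|$.*

(a) *In any MPG, damped regularized best responses reach $\mathrm{Gap}\le\epsilon\le1$ within $8n|\mathcal S|^2/((1-\gamma)\lambda\epsilon)^2$ updates.*

(b) *Every identical-interest game has a stationary policy such that, for all $t\in(0,1)$,*
$$J\ge J^*-\frac{nt}{(1-\gamma)^2}-\frac{n\lambda\Gamma_t}{1-\gamma},$$
*where $\Gamma_t=k\log(1/t)$ for the barrier and $\Gamma_t=\log k$ for the entropy.*

## 5 Gradient play with visitation-dependent weights

### 5.1 Return of the stationary policies

Regularization is weak when $\lambda k$ is small for the barrier, or $\lambda\log k$ is small for the entropy. By Proposition 2(b), constant weights then leave a near-optimal stationary policy. An equally weak on-policy bonus can remove all of them.

**Theorem 3.** (Proof given in Appendix B.) *Fix $\gamma,\epsilon\in(0,1)$. For all sufficiently small $\lambda$, there is a two-agent identical-interest game with three states, uniform $\rho$ and $k=\mathrm{poly}(1/\lambda)$ actions per agent such that:*

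- *with $w\equiv1$, some stationary policy has $J\ge(1-\epsilon)J^*$;*
- *with $w(m)=m$ and $\beta=1$, every stationary policy has $J\le\epsilon J^*$.*

*As $\lambda\to0$, we have $J^*\to1/3$, and $\lambda k\to0$ for the barrier or $\lambda\log k\to0$ for the entropy.*

**Remark 1 (Proof sketch and novelty).** Each agent slightly prefers a future in which it is free to randomize while its partner must act precisely. We award that future to the agent who undercuts the other on a ladder of common rewards. Cooperation then unravels, as in Basu's traveler's dilemma [20]. Here the regularizer alone creates the incentive to undercut. The proof must also show that the randomization it induces does not stop the descent.

### 5.2 Complexity of finding a stationary policy

**Theorem 4.** (Proof given in Appendices C and D.) *Fix a nonconstant weight $w$ and a rational $\gamma\in(0,1)$. There are $\lambda_0,\epsilon_0>0$ such that, for every rational $\lambda\in(0,\lambda_0]$, finding a policy with $\mathrm{Gap}\le\epsilon_0$ is PPAD-hard. This holds for two-agent identical-interest games with three actions per agent, in which only one agent affects the transitions and $M=O(|\mathcal S|)$. If $w'(1)\ne0$, then $\rho$ can be taken uniform.*

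By Lemma 1(c), finding an $(\epsilon_0\lambda/|\mathcal S|)$-NE of the game with on-policy bonuses is therefore PPAD-hard. Without regularization, linear programming finds an exact optimal NE of these same games. When $\beta=0$, the two agents even share one value function.

**Remark 2 (Proof sketch and novelty).** Each state holds a coordination game tuned to a cusp, where its regularized equilibrium is unique but degenerate. States are coupled through rare transitions. After rescaling, stationarity becomes
$$f_{K,b}(z):=Kz+b-z^3\approx0,\tag{6}$$
with the cube taken entrywise. This is the normal form for weakly coupled cusps, familiar from neural networks [19]. The new step is to determine which matrices $K$ can occur. A transition perturbation $W$ acts once through the value of the destination and once through its temperature. Together these contribute a multiple of
$$(1-\alpha\beta/2)\,W+(1-\alpha)\,W^\top,\qquad\alpha=mw'(m)/w(m).$$
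This matrix is always symmetric if $\alpha=0$. If $\alpha\neq0$, its skew-symmetric part is arbitrary, and auxiliary states then simulate every $K$.

### 5.3 Dynamics

**Theorem 5.** (Proof given in Appendix E.) *Fix a nonconstant $w$, a discount $\gamma$, a strength $\lambda\le\lambda_0$, and either (4) or (5). Let $X:[-1,1]^q\to\mathbb R^q$ be continuous and let $\epsilon>0$. There are a two-agent identical-interest game with three actions per agent, an affine map $\chi$ from policies to $\mathbb R^q$, and a constant $a>0$ with the following property. Every point of the cube is $\chi(\pi^{(0)})$ for an initialization from which, for every $0<\eta\le1/\lambda$, the points $\chi^{(t)}=\chi(\pi^{(t)})$ satisfy*
$$\Big\|\frac{\chi^{(t+1)}-\chi^{(t)}}{a\eta}-X(\chi^{(t)})\Big\|_\infty\le\epsilon$$
*at all times before their first exit from the cube.*

There is no limit on the time horizon. For example, let $X$ be smooth with an attracting cycle inside the cube. For small $\epsilon$ and $\eta$, play started on that cycle circulates near it forever.

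## 6 An illustrative example

Two states suffice to see the effect. For the entropy with $w(m)=m$, both states carry the common reward $\frac12+\lambda r$, where $r$ is a small perturbation of this table.

| | $a_2\in\{1,2\}$ | $a_2=3$ |
|---|---|---|
| $a_1\in\{1,2\}$ | $1-\log2$ | $-1$ |
| $a_1=3$ | $-1$ | $1+\log2$ |

The state changes rarely. Action 3 makes a change more likely in one state and less likely in the other. The field (6) is
$$f(z)=(z_1-z_2-z_1^3,\;\;z_1+z_2-z_2^3),$$
which spirals away from its only zero.

**Theorem 6.** (Proof given in Appendix E.) *Fix $\gamma$ and a weight with $w'(1)\ne0$. There are $\eta_0,\epsilon_1>0$ such that, for every $\lambda\le\lambda_0$, some two-state, two-agent identical-interest game has a unique stationary policy, which is linearly unstable for (4) and (5). From the uniform policy and with $0<\eta\le\eta_0/\lambda$, neither algorithm converges, and $\mathrm{Gap}(\pi^{(t)})\ge\epsilon_1$ for all $t$.*

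## 7 Discussions and conclusions

Constant weights were chosen in [1] to keep the updates decentralized. They also turn out to be necessary, within the family (1), for stationary policies to be efficiently computable. Agents that want on-policy weights can restore the potential by sharing their bonuses, at the price of communication.

The results have three limitations. First, the games depend on $\lambda$. Theorem 3 uses a growing number of actions, and Theorems 4–6 use reward differences of order $\lambda$ with constants that we have not optimized. Second, Theorems 4–6 concern regularized stationarity, and do not prevent the algorithms from reaching approximate NEs of the unregularized game. Third, the trajectories in Theorems 5 and 6 start from symmetric policies. We do not know whether the loss of return in Theorem 3 occurs for every nonconstant weight.

## A Derivation of (3), and proofs of Lemma 1 and Proposition 2

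Differentiating (1) through $m$ gives the policy gradient of the state reward $\lambda w'(m)R(\pi_i)$, held fixed. Differentiating $R$ gives $\frac{d(s)\tau(s)}{1-\gamma}\pi_i(a|s)(\partial_aR-\langle\pi_i,\nabla R\rangle)$. The policy gradient theorem now yields (3). Fisher preconditioning divides (3) by $d(s)\pi_i(a|s)$, up to an additive constant at each state [1]. This gives (5).

**Proof of Lemma 1.** We drop the indices $i,s$ where possible.

(a) The maximizer $\hat\pi$ is unique and interior, and it is characterized by $\overline Q/\tau+\nabla R(\hat\pi)$ being a constant vector. So $\pi$ is stationary exactly when $\pi=\hat\pi$. Since $\nabla^2R\preceq-I$,
$$\mathrm{Gap}_{i,s}=R(\hat\pi)-R(\pi)+\langle\nabla R(\hat\pi),\pi-\hat\pi\rangle\ge\tfrac12\|\pi-\hat\pi\|_2^2.\tag{7}$$

Let $\Omega$ be the difference between the largest and smallest entries of $\overline Q/\tau$. The optimality condition gives $\hat\pi_a\ge1/(|\mathcal A_i|+\Omega)$ for the barrier and $\hat\pi_a\ge e^{-\Omega}/|\mathcal A_i|$ for the entropy. Also, $m$ ranges over a compact subset of $(0,\infty)$. Hence, if all entries of the joint policy's factors are at least $p$, then
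$$\hat\pi_a\ge\frac1{C(1+\log(1/p))}\quad\text{(barrier)},\qquad\hat\pi_a\ge\frac1C\quad\text{(entropy)},\tag{8}$$
with $C$ independent of $p$. For small $p$, the continuous map $\pi\mapsto\hat\pi$ therefore preserves the set of policies with entries at least $p$. Brouwer's theorem gives a fixed point.

(b) The first bound follows from concavity of $\mathcal L_{i,s}$. For the second, note that $e_a=\pi_a\widetilde A_a/\tau$. With $y_a=\hat\pi_a/\pi_a-1$,
$$\mathrm{Gap}_{i,s}=\sum_a\big[(e_a-1)y_a+\log(1+y_a)\big]\le\sum_a\big[-e_a-\log(1-e_a)\big]\le\|e\|_2^2.$$

(c) The performance difference identity gives
$$\widetilde J_i(\pi_i',\pi_{-i})-\widetilde J_i(\pi)=\frac{\lambda}{1-\gamma}\sum_sd'(s)\big[\mathcal L_{i,s}(\pi'_i(\cdot|s))-\mathcal L_{i,s}(\pi_i(\cdot|s))\big],$$
where $d'$ is the visitation distribution after the deviation. This proves the upper bound. For the lower bound, take $\pi_i'=\hat\pi_i$ and use $d'\ge(1-\gamma)\rho$. ∎

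**Proof of Proposition 2.** (a) Start from the uniform policy. While some $\mathrm{Gap}_{i,s}>\epsilon$, replace $\pi_i(\cdot|s)$ by $(1-t)\pi_i(\cdot|s)+t\hat\pi_i(\cdot|s)$. This changes $\Phi$ by $\frac{t\,d'(s)}{1-\gamma}\langle\hat\pi-\pi,\overline Q\rangle$. Here $|d'(s)-d(s)|\le2t/(1-\gamma)$ and $|\langle\hat\pi-\pi,\overline Q\rangle|\le1/(1-\gamma)$. Since $R$ is concave and $d\tau=\lambda/|\mathcal S|$, the potential $\widetilde\Phi$ rises by at least
$$\frac{t\lambda\epsilon}{(1-\gamma)|\mathcal S|}-\frac{2t^2}{(1-\gamma)^3}=\frac{(1-\gamma)\lambda^2\epsilon^2}{8|\mathcal S|^2}\qquad\text{for }t=\frac{(1-\gamma)^2\lambda\epsilon}{4|\mathcal S|}.$$
The uniform policy maximizes $R$, and $\Phi$ varies by at most $n/(1-\gamma)$. This bounds the number of updates.

(b) Since $R$ is steep at the boundary, $\widetilde\Phi$ has an interior maximizer, which is stationary. Compare it with a deterministic optimal policy in which each agent mixes in the uniform policy with weight $t$. This loses at most $nt/(1-\gamma)^2$ in return, and each regularizer term is within $\Gamma_t$ of its maximum. ∎

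## B Proof of Theorem 3

Take $k=\lceil\lambda^{-2/3}\rceil$ for the barrier and $k=\lceil\lambda^{-48/(\gamma\epsilon)}\rceil$ for the entropy. All limits are as $\lambda\to0$. The states are $s_0,s_1,s_2$.

**The states $s_1$ and $s_2$.** These are absorbing. At $s_i$ the reward is $\varrho$ if the agent other than $i$ plays its first action, and zero otherwise. Set $\varrho=2\lambda k^2/(k+1)$ for the barrier and $\varrho=\lambda\log(k+1)$ for the entropy, so that $\varrho\to0$.

Let $w(m)=m$ and $\beta=1$, so that $\tau=\lambda$, and consider a stationary policy. At $s_i$, agent $i$ plays uniformly and the other agent plays $p=(\frac{k+1}{2k},\frac1{2k},\dots,\frac1{2k})$. The difference $\Gamma=R(\text{uniform})-R(p)$ is
$$k\log2-\log(k+1)\quad\text{(barrier)},\qquad\tfrac{k+1}{2k}\log(k+1)-\log2\quad\text{(entropy)}.$$
The common reward is the same in both states. Thus $\gamma V_i(s_i)-\gamma V_i(s_{3-i})=2B$, where $B=\frac{\gamma\lambda\Gamma}{2(1-\gamma)}$. In both cases $B\to0$, $\lambda=o(B)$ and $Bk\to\infty$.

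**The state $s_0$.** Label agent 1's actions $1,3,\dots,2k-1$ and agent 2's actions $2,4,\dots,2k$. If the chosen labels are $v$ and $v+1$, the reward is $r_v=v/(2k)$ and play moves to $s_i$, where $i$ is the agent who chose $v$. Otherwise the reward is zero and play moves to $s_1$ or $s_2$ with equal probability.

Hence $J^*\to1/3$. Proposition 2(b), with $t$ small and fixed, gives the claim for $w\equiv1$.

For the on-policy bonus, let $x_v$ be the probability of label $v$, with $x_v=0$ out of range. Up to an additive constant, the averaged $Q$-value of label $v$ is
$$Q(v)=x_{v+1}(r_v+B)+x_{v-1}(r_{v-1}-B).$$
In particular, $Q(v)\le r_v+B$ and $Q(v)\le x_{v-1}+2x_{v+1}$.

Let $\ell(v)$ be the largest $Q$-value of the agent who owns $v$, minus $Q(v)$. Stationarity gives $x_v\ell(v)\le\lambda$ for both regularizers, and $x_v\le e^{-\ell(v)/\lambda}$ for the entropy. If $r_{v-3}\ge B$, then $B\ge1/(2k)$ gives
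$$\ell(v)\ge Q(v-2)-Q(v)\ge Bx_{v-1}-2x_{v+1}.\tag{9}$$

Suppose that the expected reward at $s_0$ is at least $\epsilon$. Then each agent's largest $Q$-value is at least $\epsilon-B\ge3\epsilon/4$. Let $t$ be the largest label with $Q(t)\ge\epsilon/2$. Since $r_t\ge\epsilon/2-B$, inequality (9) applies to $t$ and to $t-1$. For small $\lambda$ we obtain the following in turn.

1. By maximality of $t$, label $t+1$ is out of range or has $\ell(t+1)\ge\epsilon/4$. So $x_{t+1}\le4\lambda/\epsilon$, and $x_{t-1}\ge Q(t)-2x_{t+1}\ge\epsilon/4$.
2. By (9), $\ell(t)\ge B\epsilon/8$. For the barrier, $x_t\le8\lambda/(B\epsilon)=O(\lambda^{2/3})$, while $B=\Theta(\lambda^{1/3})$. For the entropy, $\Gamma\ge\frac13\log k$ gives $x_t\le k^{-\gamma\epsilon/48}\le\lambda$. In both cases $x_t=o(B)$.
3. By step 1, $\ell(t-1)\le4\lambda/\epsilon=o(B)$. Hence $Q(t-1)\ge3\epsilon/4-o(1)$, and $x_{t-2}\ge Q(t-1)-2x_t\ge\epsilon/2$.
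4. By (9) again, $\ell(t-1)\ge B\epsilon/2-o(B)$. This contradicts step 3.

Every stationary policy therefore has $J\le\epsilon/3+\varrho/(1-\gamma)\le2\epsilon J^*$. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. ∎

## C Games near a cusp

### C.1 Normalization

Choose a rational $m_0$ with $w'(m_0)\ne0$, taking $m_0=1$ if possible. The game has $N$ *working* states. If $m_0=1$, these are all the states and $\rho$ is uniform. Otherwise, add $\lceil m_0\rceil N$ isolated absorbing states with zero reward. Give each working state initial probability $m_0/|\mathcal S|$, and spread the rest evenly over the added states. The added states do not affect the working states, so we ignore them. In both cases $M=O(|\mathcal S|)$.

Replace $m$, $w$ and $\lambda$ by $m/m_0$, $w(m_0\,\cdot)/w(m_0)$ and $\lambda w(m_0)/m_0$. This leaves (2) unchanged. We may thus assume
$$w(1)=1,\qquad\alpha:=w'(1)\ne0,\qquad m=d/\rho.$$
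The common reward will be $\frac12+\lambda r$ with $|r|\le6$. It lies in $[0,1]$ when the rescaled $\lambda$ is at most $1/12$, which defines $\lambda_0$. Shifting and scaling, we compute as if the reward were $r$ and $\lambda=1$. This does not change $\mathrm{Gap}$.

### C.2 Construction

The actions are $1,2,3$. A policy is *balanced* if each agent gives actions 1 and 2 equal probability at every state. The function $x\mapsto R(x/2,x/2,1-x)$ has negated second derivative
$$\frac2{x^2}+\frac1{(1-x)^2}\quad\text{(barrier)},\qquad\frac1x+\frac1{1-x}\quad\text{(entropy)}.$$
Both expressions are strongly convex. Their minimum $\kappa>0$ is attained at $x_0=2^{1/3}/(1+2^{1/3})$ and at $x_0=1/2$, respectively. Write $\bar R(u)$ for the regularizer at $x=x_0+u$. Then
$$\bar R'(u)=c-\kappa u-G(u),\qquad G(u)=\mu u^3+O(u^4),\qquad|G(u)|\ge\mu_0|u|^3,$$
where $G$ is increasing and $\mu,\mu_0>0$. Also $c>0$, because the regularizer peaks at $x=2/3>x_0$.

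Call $K\in\mathbb R^{N\times N}$ *admissible* if $K_{sj}=-K_{js}$ for all $s\ne j$. Call $(K,b)$ *$L$-bounded* if all entries have absolute value at most $L$ and each row and column of $K$ has at most $L$ nonzero entries.

Given an admissible $L$-bounded pair, put $h=\gamma/(1-\gamma)$ and
$$W_{sj}=-\frac{\mu K_{sj}}{hc\,\alpha(1-\beta/2)},\qquad E_{sj}=|W_{sj}|\qquad(s\ne j).$$
Choose the diagonals so that $W\mathbf1=E\mathbf1=0$. Note that $E$ is symmetric. Choose the diagonal matrix $D$ so that
$$D-hc\big[(1-\alpha\beta/2)W+(1-\alpha)W^\top\big]=\mu K.\tag{10}$$
The off-diagonal entries of (10) already agree, because $W_{js}=-W_{sj}$.

Let $\xi(a)=\mathbf 1\{a\ne3\}-x_0$, and let $(\sigma_1,\sigma_2)$ be $(1,0)$ or $(\frac12,\frac12)$. For small $\delta>0$, define
$$r(s,a)=(\kappa+\delta^2D_{ss})\,\xi(a_1)\xi(a_2)+(\mu\delta^3b_s-c)\big(\xi(a_1)+\xi(a_2)\big),$$
$$P(j|s,a)=I_{sj}+\delta^2\big[E_{sj}+(\sigma_1\xi(a_1)+\sigma_2\xi(a_2))W_{sj}\big].$$
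Since $|\xi|<0.56$, $\kappa<12$ and $c<1.5$, for small $\delta$ these are transition probabilities and $|r|\le6$.

### C.3 Normal form

From now on, unmarked norms are sup norms and scalar functions act entrywise. Constants may depend on $L,\gamma,w,R$, but not on $N$ or $\delta$. Define
$$u_i(s)=\mathbb E_{a\sim\pi_i(\cdot|s)}\xi(a),\qquad U=\max_i\|u_i\|,\qquad v=\sigma_1u_1+\sigma_2u_2,$$
and $F_i(s)=\widetilde A_i(s,1)-\widetilde A_i(s,3)$.

**Lemma 7.** *The following hold for sufficiently small $\delta$.*

(a) *On balanced policies whose entries are bounded below by a fixed positive constant,*
$$F_i=\kappa(u_{-i}-u_i)-G(u_i)+\mu\delta^3b+\delta^2T_i+O(\delta^2U^2+\delta^4U),\tag{11}$$
*where*
$$T_i=Du_{-i}+hc\,\sigma_iW(\alpha\beta u_i-u_1-u_2)+hc(\alpha-1)W^\top v.$$
*If $u_1=u_2=u$, then $\frac12(T_1+T_2)=\mu Ku$.*

(b) *If a policy has $\mathrm{Gap}\le\epsilon\le\delta^6$, then $z=(u_1+u_2)/(2\delta)$ satisfies*
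$$\|z\|\le C,\qquad U\le2\delta\|z\|+C\sqrt\epsilon,\qquad\|f_{K,b}(z)\|\le C\big(\delta\|z\|+\sqrt\epsilon/\delta^3\big).$$

*Proof.* (a) Every policy has transition matrix $P_\pi=I+\delta^2(E+\mathrm{diag}(v)W)$. The flow equation $m=(1-\gamma)\mathbf1+\gamma P_\pi^\top m$ becomes
$$m-\mathbf1=h\delta^2\big[W^\top v+(E+W^\top\mathrm{diag}(v))(m-\mathbf1)\big].$$
The absolute row and column sums of $E$ and $W$ are bounded. Therefore
$$m=\mathbf1+h\delta^2W^\top v+O(\delta^4U),\qquad\tau=\mathbf1+(\alpha-1)h\delta^2W^\top v+O(\delta^4U).\tag{12}$$

For a balanced policy as in (a), the expected modified reward is
$$\alpha\beta\bar R(0)\mathbf1+c(\alpha\beta u_i-u_1-u_2)+O(U^2+\delta^2U).$$
The matrix $(I-\gamma P_\pi)^{-1}$ equals $(1-\gamma)^{-1}I+O(\delta^2)$ and maps constant vectors to constant vectors. Since $W\mathbf1=0$,
$$\gamma WV_i=hc\,W(\alpha\beta u_i-u_1-u_2)+O(U^2+\delta^2U).$$
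Substituting this and (12) into the exact identity
$$F_i=(\kappa I+\delta^2D)u_{-i}-c\mathbf1+\mu\delta^3b+\gamma\delta^2\sigma_iWV_i+\tau\bar R'(u_i)\tag{13}$$
gives (11). The last claim of (a) is (10).

(b) *The policy is uniformly interior.* By (12), the constant in (8) is independent of $N$ and $\delta$. For the entropy, (7) and (8) then bound the entries of $\pi$ below. For the barrier, (7) equals $\sum_a(y_a-1-\log y_a)$ with $y_a=\pi_a/\hat\pi_a$, so $\pi_a\ge e^{-2}\hat\pi_a$. The smallest entry $p$ of $\pi$ thus satisfies $1/p\le C(1+\log(1/p))$. In both cases the entries of $\pi$ and $\hat\pi$ are bounded below by a constant.

*Balancing.* Actions 1 and 2 have equal $Q$-values, so $\hat\pi$ is balanced. Average these two probabilities in $\pi$. This preserves $u_i$, $P_\pi$, $m$ and $\tau$. By (7), it changes $R(\pi_i)$, and hence $V_i$, by $O(\sqrt\epsilon)$. The optimality condition for $\hat\pi$ says that the right side of (13) vanishes when it is evaluated with the original $V_i$ and with $\bar R'$ taken at $\hat\pi_i$. So the balanced policy has $F_i=O(\sqrt\epsilon)$.

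*Reduction to one variable per state.* Subtract the two equations (11). Since $G$ is increasing,
$$\|u_1-u_2\|\le C(\delta^2U+\sqrt\epsilon).$$
With $u=\delta z$, this gives $U\le2\|u\|+C\sqrt\epsilon$. Now average the two equations. Replacing $u_1,u_2$ by $u$ costs $O((U^2+\delta^2)\|u_1-u_2\|)$, so
$$G(u)=\mu\delta^2Ku+\mu\delta^3b+O(\delta^2U^2+\delta^4U+\sqrt\epsilon).$$
Hence $\mu_0\|u\|^3\le C(\delta^2\|u\|+\delta^3)$, which gives $\|z\|\le C$. Substituting $G(u)=\mu u^3+O(u^4)$ and dividing by $\mu\delta^3$ gives the bound on $f_{K,b}(z)$. ∎

## D Proof of Theorem 4

### D.1 Removing the restriction to admissible matrices

Let $(K,b)$ be any $L$-bounded pair and write $f=f_{K,b}$. For each $s<j$ with $t_{sj}=(K_{sj}+K_{js})/2\ne0$, give a matrix $H$ the row $\sqrt{|t_{sj}|}\,(\mathbf e_s-\mathrm{sign}(t_{sj})\mathbf e_j)^\top$. Then $(H^\top H)_{sj}=-t_{sj}$ off the diagonal. So for $\Lambda\ge1$ the matrix
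$$K^\sharp=\begin{pmatrix}K+H^\top H&-\Lambda H^\top\\ \Lambda H&-\Lambda^2I\end{pmatrix}$$
is admissible. With $b^\sharp=(b,0)$, the pair $(K^\sharp,b^\sharp)$ is bounded in terms of $L$ and $\Lambda$ alone. Writing $e=\Lambda\zeta-Hz$, its field is
$$f^\sharp(z,\zeta)=\big(f(z)-H^\top e,\;-\Lambda e-\zeta^3\big).$$
Call $z^+$ an *$(\bar\eta,\iota)$-step of $f$* from $z$ if $\|z^+-z-\bar\eta f(z)\|\le\bar\eta\iota$.

**Lemma 8.**

(a) *If $\Lambda$ is large in terms of $L$, then $\|f^\sharp(z,\zeta)\|\le\frac12$ implies $\|f(z)\|\le1$.*

(b) *Fix $Z>0$ and $\iota\in(0,1]$. There is $C_1=C_1(L,Z)$ such that the following holds for large $\Lambda$ and all $\bar\eta\le\Lambda^{-2}$. Suppose $\|z\|\le Z$, $\|e\|\le C_1/\Lambda$, and $(z^+,\zeta^+)$ is an $(\bar\eta,\iota/2)$-step of $f^\sharp$. Then $z^+$ is an $(\bar\eta,\iota)$-step of $f$, and $\|e^+\|\le C_1/\Lambda$.*

*Proof.* Constants here do not depend on $\Lambda$.

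(a) The second block gives $|\zeta^3+\Lambda^2\zeta|\le\Lambda|Hz|+\frac12$ entrywise. Hence $\|\Lambda\zeta\|$ and $\|e\|$ are at most $C(1+\|z\|)$. The first block then gives $\|z\|^3\le C(1+\|z\|)$, so $z$ and $\zeta$ are bounded. The second block now gives $\|e\|\le C/\Lambda$. Thus $\|f(z)\|\le\frac12+C/\Lambda$.

(b) If $\|z\|\le Z$ and $\|e\|\le1$, then $\zeta$ is bounded, and
$$\|e^+-(1-\bar\eta\Lambda^2)e\|\le\bar\eta C_1\Lambda$$
for some $C_1=C_1(L,Z)$. For $\Lambda\ge C_1$, the bound $\|e\|\le C_1/\Lambda$ is therefore preserved. For large $\Lambda$ it also gives $\|H^\top e\|\le\iota/2$. ∎

### D.2 The reduction

An instance of Pure-Circuit is a set of nodes, each the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to every node subject to these rules:

- A NOR gate outputs 1 if both inputs are 0, and outputs 0 if either input is 1.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

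Finding a solution is PPAD-complete, even when each node has total degree at most four [18, Theorem 2.1 and Remark 2].

Give each node $o$ two variables $z_o,z_o'$ and an affine form $\ell_o$. For the output of a NOR gate with inputs $i,j$, let $\ell_o=-18(z_i+z_j)-27$. For the two outputs of a PURIFY gate with input $i$, use $18z_i-9$ and $18z_i+9$. The system
$$|\ell_o(z)-(z'_o)^3|\le1,\qquad|z_o'-z_o^3|\le1\qquad\text{for all }o\tag{14}$$
has the form $\|f_{K,b}\|\le1$ for a $27$-bounded integer pair $(K,b)$.

Take a solution of (14) and let $Z=\max_o|z_o|$. Then $(Z^3-1)^3\le36Z+28$, which forces $Z<2$. Moreover, $\ell_o\ge9$ implies $z'_o\ge2$ and so $z_o\ge1$. Likewise, $\ell_o\le-9$ implies $z_o\le-1$.

Assign 1 to $o$ if $z_o\ge1$, assign 0 if $z_o\le-1$, and assign $\bot$ otherwise. This satisfies every gate:

- At a NOR gate, two inputs 0 give $\ell_o\ge9$. One input 1 gives $\ell_o\le-18(1-2)-27=-9$.
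- At a PURIFY gate, at least one form has absolute value at least 9. If $|z_i|\ge1$, both do, with the sign of $z_i$.

Fix $\Lambda$ as in Lemma 8(a), and build the game of Appendix C for $(K^\sharp,b^\sharp)$ with $\sigma=(1,0)$. By Lemma 7(b), a policy with $\mathrm{Gap}\le\delta^8$ yields a point with $\|f^\sharp\|\le C\delta$. This is at most $\frac14$ for a small constant $\delta$. A rational approximation of this point has $\|f^\sharp\|\le\frac12$, so it solves (14) by Lemma 8(a).

It remains to make the game rational. The numbers $r(s,a)w(m_0)/m_0$ and $P(j|s,a)$ come from a finite set that does not depend on the circuit. Replace them by fixed rational approximations of accuracy $\epsilon'$, preserving zeros, row sums and the equivalence of actions 1 and 2. The interiority argument in Lemma 7(b) applies to the rounded game as well. For such interior policies, the flow and Bellman equations show that $m$ and $\overline Q_i/\tau$ change by $O(\epsilon')$, uniformly in $N$, because each state has boundedly many neighbors. So $\mathrm{Gap}$ changes by $O(\epsilon')$. Taking $\epsilon_0=\delta^8/2$ and $\epsilon'$ small completes the reduction. ∎

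## E Proofs of Theorems 5 and 6

Take $\sigma=(\frac12,\frac12)$. Call a policy *symmetric* if it is balanced and both agents use the same local policy. Both algorithms preserve this property. Such a policy is described by $y_s=\log(\pi_1(1|s)/\pi_1(3|s))$, and $F_1=F_2=:F$. With $x_s=2e^{y_s}/(2e^{y_s}+1)$, equations (3)–(5) give
$$y_s^+=y_s+\eta\lambda\,\omega_sF(s),\qquad\omega_s=\frac{3d(s)x_s(1-x_s)}{2(1-\gamma)}\ \text{ for (4)},\qquad\omega_s=\frac1{1-\gamma}\ \text{ for (5)}.\tag{15}$$
At $u=0$, all $\omega_s$ equal one constant $\omega_0\le1/(1-\gamma)$.

**Proof of Theorem 5.** We use hidden units to approximate $X$, in the spirit of [22], and choose three constants $\nu$, $\Lambda$, $\delta$ in that order.

*Step 1: from $X$ to a cubic system.* Let $\varphi$ be the inverse of $p\mapsto p+p^3$. It is 1-Lipschitz and is not a polynomial. For any continuous nonpolynomial $\varphi$, the functions $\varphi(\langle a,\cdot\rangle+b)$ span a dense subspace of the continuous functions on a compact set [21]. So there are matrices $A_1,A_2$ and a vector $b_1$ with
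$$\|A_2\varphi(A_1\chi+b_1)-X(\chi)\|\le\epsilon/2\quad\text{on the cube.}$$
For small $\nu>0$, let
$$z=(\nu\chi,p),\qquad K=\begin{pmatrix}0&\nu^2A_2\\A_1/\nu&-I\end{pmatrix},\qquad b=(0,b_1),\qquad e'=p-\varphi(A_1\chi+b_1).$$
Suppose that $\chi$ is in the cube and $\|e'\|\le1$. Then $\|z\|\le Z$ for some $Z$ independent of $\nu$. An $(\bar\eta,\nu^3)$-step of $f_{K,b}$ satisfies
$$\chi^+=\chi+\bar\eta\nu\big(A_2p+O(\nu)\big),\qquad p^+=p+\bar\eta\big(A_1\chi+b_1-p-p^3+O(\nu^3)\big).$$
By the mean value theorem, $A_1\chi+b_1-p-p^3=-Se'$, where $S$ is diagonal with entries in $[1,C]$. Hence
$$(e')^+=(I-\bar\eta S)e'+O(\bar\eta\nu).$$
For small $\bar\eta$, a bound $\|e'\|\le C_2\nu$ is therefore preserved, with $C_2$ independent of $\nu$. Under this bound,
$$\|\chi^+-\chi-\bar\eta\nu X(\chi)\|\le\bar\eta\nu(\epsilon/2+C\nu).$$
Fix $\nu$ so that $C\nu\le\epsilon/2$ and $C_2\nu\le1$.

*Step 2: to an admissible system.* Fix $\Lambda$ by Lemma 8(b), with this $Z$ and $\iota=\nu^3$.

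*Step 3: to a game.* Build the game for $(K^\sharp,b^\sharp)$, and write $u=\delta(z,\zeta)$. On bounded sets of $(z,\zeta)$, (11) gives $F=\mu\delta^3(f^\sharp+O(\delta))$. Also $\omega_s=\omega_0(1+O(\delta))$ and $dx_s/dy_s=x_0(1-x_0)(1+O(\delta))$. Since $\eta\lambda$ is bounded, (15) is an $(\bar\eta,C\delta)$-step of $f^\sharp$, where
$$\bar\eta=\eta\lambda\,\omega_0\,x_0(1-x_0)\,\mu\delta^2.$$
Choose $\delta$ so that $C\delta\le\nu^3/2$ and $\bar\eta$ is small enough for Steps 1 and 2.

Initialize at the symmetric policy with the prescribed $\chi$ and with $e=e'=0$. By induction, the bounds on $e$ and $e'$ persist while $\chi$ stays in the cube. The vector $\chi$ is an affine function of the policy, so the theorem holds with $a=\bar\eta\nu/\eta$. ∎

**Proof of Theorem 6.** Use $N=2$, $K=\begin{pmatrix}1&-1\\1&1\end{pmatrix}$ and $b=0$.

*Uniqueness.* For $f=f_{K,0}$,
$$z_1f_1+z_2f_2\le\|z\|_2^2-\tfrac12\|z\|_2^4,\qquad z_1f_2-z_2f_1\ge\|z\|_2^2-\tfrac14\|z\|_2^4.$$
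A nonzero root would have both $\|z\|_2^2\le2$ and $\|z\|_2^2\ge4$, so there is none. Since $K$ is invertible and $f$ grows cubically, $\|f(z)\|\ge c'\|z\|$ for some $c'>0$. For small $\delta$, Lemma 7(b) with $\epsilon=0$ forces $z=0$ and then $U=0$. Stationary policies exist and are balanced, so there is exactly one. Denote its coordinates by $y^*$. Then $y^*\ne0$, because $x_0\ne2/3$.

*Instability.* Let $\Psi(y)=(\omega_sF(s))_s$. By (11), the Jacobian of $\Psi$ at $y^*$ is a positive multiple of $K+O(\delta^2)$, whose symmetric part is positive definite. Its eigenvalues have positive real parts, so $y^*$ is linearly unstable for every $\eta>0$. Moreover, there is $0<\varrho\le\min\{1,\|y^*\|_2\}$ such that
$$\langle y-y^*,\Psi(y)\rangle\ge0\quad\text{whenever }\|y-y^*\|_2\le2\varrho.$$

*An invariant set.* For the barrier, $\bar R'=1+e^{-y_s}-2e^{y_s}$, and the other terms of (13) are $O(1+\|y\|)$. For the entropy, $\bar R'=-y_s$, and the other terms are bounded. Also $\tau\in[\frac12,2]$ by (12). So for large $Y$, we have $y_s\Psi_s(y)<0$ whenever $\|y\|\le Y$ and $|y_s|\ge Y-1$.

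Choose $\eta_0$ so that $\eta\le\eta_0/\lambda$ makes every step from this box have Euclidean length at most $\varrho$. Then the compact set
$$\{y:\|y\|\le Y,\ \|y-y^*\|_2\ge\varrho\}$$
is invariant under (15). Indeed, coordinates near the boundary of the box move inward, and steps from within distance $2\varrho$ of $y^*$ do not reduce that distance.

This set contains the uniform policy $y=0$ and no stationary policy. By continuity, $\mathrm{Gap}$ and $\|\Psi\|$ are bounded below on it. The first bound gives $\epsilon_1$, and the second rules out convergence. ∎
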